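\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\EP}{\mathbb{E}_P}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Semidefinite Reformulations of Polylogarithmic Size for
Distributionally Robust Expected Residual Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributionally robust expected residual minimization (DRERM) minimizes the
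worst-case mean of the regularized gap function of a stochastic variational
inequality over a polyhedron $S$. Hori, Yamakawa and Yamashita approximated
it conservatively by a nonlinear semidefinite program, and stated that the
approximation is exact when the support is the whole space or an ellipsoid.
In both cases, however, its solution can be worse than optimal by an
arbitrarily large factor. For these supports we construct a conservative
reformulation with error $O(\eps)$ and only $O(\log^{\dim S}(1/\eps))$
semidefinite blocks, whose order does not depend on $\eps$. The construction
also covers boxes and ellipsoids cut by linear inequalities. For affine
mappings it gives a linear semidefinite program, and strong monotonicity is
needed only at the admissible means. We also determine when the error can be
removed. For unrestricted support of dimension at least four, an exact
semidefinite description exists for all admissible mappings if and only if
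$\dim S\le3$.
\end{abstract}

\noindent\textbf{AMS classification:} 90C33; 90C15; 90C22

\section{Introduction}

This study concerns the stochastic variational inequality problem (SVIP),
which asks for $x^*\in S$ such that
\begin{equation}\label{svip}
 \Ip{F(x^*,\xi)}{x-x^*}\ge0\quad\forall x\in S,
\end{equation}
where $S=\{x\in\Re^n\mid Ax=b,\ x\ge0\}$ and the random vector $\xi$ takes
values in a closed convex set $\Xi\subseteq\Re^m$. One point rarely solves
\eqref{svip} for all realizations. The expected value model \cite{GOR}
therefore averages the mapping, whereas expected residual minimization
\cite{CF} averages a merit function. A standard choice is the regularized gap
function \cite{Fuk} with parameter $\alpha>0$,
\[
 f_\alpha(x,\xi):=\max_{z\in S}\Big\{\Ip{F(x,\xi)}{x-z}
 -\frac1{2\alpha}\|x-z\|^2\Big\},
\]
which is nonnegative for $x\in S$.

Both models require the distribution of $\xi$. Following work of Zhu et al.\
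\cite{Zhu} on complementarity problems, Hori, Yamakawa and Yamashita
\cite{HYY} replaced it by a moment ambiguity set $\mathscr P$ and studied
\[
 \mathrm{(DRERM)}\qquad \min_{x\in S}\ V(x),\qquad
 V(x):=\sup_{P\in\mathscr P}\EP[f_\alpha(x,\xi)].
\]
They derived a conservative nonlinear semidefinite program (NSDP)
\cite[Theorem 2.9]{HYY} and a sufficient condition for its convexity
\cite[Theorem 2.16]{HYY}. They also stated that it solves (DRERM) when $\Xi$
is an ellipsoid or $\Re^m$ \cite[Corollary 2.10, Theorem 2.13]{HYY}.

However, the last statement is incorrect. It rests on
\cite[Lemma 2.2]{HYY}, which uses one pair of multipliers for the maximization
in $f_\alpha$, although the optimal multipliers vary with $\xi$. We show that
the resulting loss is unbounded. Thus it remains to be determined how
accurately a semidefinite program (SDP) of a given size can represent (DRERM).

Worst-case expectations of this kind lead to copositive or completely positive
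programs \cite{NTZ,HK,MGH,UPN}. These are usually approximated by sums of
squares \cite{Par} or by simplicial partitions \cite{BD}; see \cite{Diz} for a
recent hierarchy in distributionally robust optimization. The general error
bounds at level $k$ are of order $1/k$ or $1/k^2$ \cite{BdK,FF,Slot}. The size
that they guarantee for accuracy $\eps$ is therefore a power of $1/\eps$, even
in fixed dimension. The faster rates in \cite{Nie,BR} require nondegenerate
minimizers. Exact semidefinite descriptions of nonnegative quadratics are
known on polytopes of dimension at most three \cite{AB}, and on an ellipsoid
with one linear cut \cite{SZ} or with nonintersecting cuts \cite{BY}. For a
fixed number of arbitrary cuts there is a polynomial-time algorithm
\cite{BM}, but it enumerates faces and does not provide a convex
reformulation.

We obtain the following results.
\begin{itemize}
\item[(i)] If $\Xi$ is defined by linear inequalities and at most one
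ellipsoidal inequality, then (DRERM) has a conservative reformulation with
error $O(\eps)$ and $O(\log^d(1/\eps))$ blocks of order $m+\dim S+1$
(Theorem~\ref{thm:main}). Here $d=\dim S$ when $\Xi$ is $\Re^m$ or an
ellipsoid. For fixed $d$, the size is also polynomial in $m$ and in the number
of inequalities. No nondegeneracy is assumed.
\item[(ii)] If $F$ is affine in $x$, the reformulation can be taken to be a
linear SDP. The monotonicity condition of \cite{HYY} is required only at the
means of the distributions in $\mathscr P$, rather than on all of $\Xi$
(Theorem~\ref{thm:convex}).
\item[(iii)] The error can be removed if $\Xi=\Re^m$ and $\dim S\le3$. For
every $S$ with $\dim S\ge4$ and every $m\ge4$, there is an instance whose
semi-infinite formulation has no exact semidefinite description of any size
(Theorem~\ref{thm:exact}).
\end{itemize}
To our knowledge, (i) is the first bound for this problem that is
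polylogarithmic in $1/\eps$. It is in the spirit of the polyhedral
approximation of the second-order cone by Ben-Tal and Nemirovski \cite{BTN}.
We cover the feasible region by cells that shrink geometrically toward the
boundary, an idea used for the cube by Eisenbrand, H\"ahnle and Niemeier
\cite{EHN}. The main new ingredient is an S-lemma showing that no error is
incurred on such a cell, even in the presence of an ellipsoid.

Section~\ref{sec:ref} develops the reformulation and proves (i)--(iii).
Section~\ref{sec:comp} compares it with the model of \cite{HYY}, and
Section~\ref{sec:con} discusses its limitations.

We use the following notation. The cone of positive semidefinite matrices of
order $r$ is $\mathbb S^r_+$, and $\Ip XY=\tr(X^\top Y)$. The $i$-th unit
vector is $e_i$. A \emph{quadratic} is a polynomial of degree at most two, and
its norm is $\|p\|:=\sup_w|p(w)|/(1+\|w\|^2)$. A set is \emph{semidefinite
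representable} if it is an affine image of the solution set of a linear matrix
inequality.

\section{Reformulation, convexity and exactness of distributionally robust
ERM}\label{sec:ref}

We first recall the semi-infinite form of (DRERM). We then prove the S-lemma
and derive the reformulation from it. Convexity and exactness are treated
last. Throughout, $\dim S\ge1$.

\begin{assumption}[Delage and Ye \cite{DY}]\label{as1}
For some $\mu_0\in\Xi$, $\Sigma_0\succ O$, $\gamma_1\ge0$ and $\gamma_2\ge1$,
the set $\mathscr P$ consists of the probability measures on $\Xi$ with
\[
 (\EP[\xi]-\mu_0)^\top\Sigma_0^{-1}(\EP[\xi]-\mu_0)\le\gamma_1,\qquad
 \EP[(\xi-\mu_0)(\xi-\mu_0)^\top]\preceq\gamma_2\Sigma_0 .
\]
\end{assumption}

\begin{assumption}\label{as2}
The mapping has the form $F(x,\xi)=C(x)\xi+c_0(x)$, and
\[
 \Xi=\{\xi\in\Re^m\mid g(\xi)\ge0,\ G\xi\le g^0\},\qquad
 g(\xi):=1-\|E\xi-e^0\|^2 .
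\]
The rows of $G$ are nonzero, and $\mu_0$ satisfies all these inequalities
strictly. We allow $g\equiv1$, and $G$ may have no rows.
\end{assumption}

For a convex quadratic $\psi(\xi)=\xi^\top Y\xi+y^\top\xi+y_0$, let
\[
 J(\psi):=\psi(\mu_0)+\gamma_2\Ip{\Sigma_0}Y
 +\sqrt{\gamma_1}\,\|\Sigma_0^{1/2}(y+2Y\mu_0)\|.
\]
Expansion around $\mu_0$ gives $\EP[\psi]\le J(\psi)$ for all
$P\in\mathscr P$. By moment duality (\cite[Lemma 1]{DY},
\cite[Theorem 2.1]{HYY}), $V(x)$ is the infimum of $J(\psi)$ over the convex
quadratics with $\psi\ge f_\alpha(x,\cdot)$ on $\Xi$. Define
\[
 h_{x,\psi}(\xi,z):=\psi(\xi)-\Ip{F(x,\xi)}{x-z}+\frac1{2\alpha}\|x-z\|^2 .
\]
Then (DRERM) is equivalent to
\[
 \mathrm{(SIP)}\qquad \min\ J(\psi)\quad\text{s.t.}\quad
 x\in S,\quad Y\in\mathbb S^m_+,\quad h_{x,\psi}\ge0\ \text{on }\Xi\times S .
\]

We regard $h_{x,\psi}$ as a quadratic in $w=(\xi,z)$ on the affine space
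$\cA:=\Re^m\times\operatorname{aff}S$. Let $s_1,\dots,s_N$ be the components
of $g^0-G\xi$ together with those coordinates $z_i$ that are not constant on
$S$. Thus
\[
 \Xi\times S=\{w\in\cA\mid g(w)\ge0,\ s_1(w)\ge0,\dots,s_N(w)\ge0\}.
\]
Fix $z^0$ in the relative interior of $S$, put $w^0:=(\mu_0,z^0)$, and scale
each $s_i$ so that $s_i(w^0)=1$. Finally, set
\begin{gather*}
 D:=m+\dim S,\qquad d:=\dim S+\operatorname{rank}G,\\
 R:=\begin{cases}2N&\text{if }g\equiv1,\\
 10^7N(D+1)^4&\text{otherwise.}\end{cases}
\end{gather*}
The space $\cA$ has dimension $D$, and the linear parts of the $s_i$ span a
space of dimension $d$. We have not optimized $R$.

\subsection{An S-lemma with slack linear constraints}

We prepare a lemma on homogeneous forms. It will be applied at a minimizer on
the boundary of the ellipsoid, where the Hessian of the Lagrangian need not be
positive semidefinite.

\begin{lemma}\label{lem:forms}
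Let $r,N\ge1$ and $R\ge10^7Nr^4$. In the variable $\Delta\in\Re^r$, let $t$ be
a nonzero linear form, let $Q$ and $X$ be quadratic forms with $t^2\le X$, and
let $Z\in\Re^{N\times r}$. Suppose that
\begin{equation}\label{hyp}
 Q(\Delta)<0\quad\Longrightarrow\quad t(\Delta)\ne0\ \text{ and }\
 R\,X(\Delta)\le4|t(\Delta)|\,\|Z\Delta\| .
\end{equation}
Let $\cL$ be a linear functional on the polynomials of degree at most three.
Suppose that, for every nonzero linear form $\ell$ and every
$\phi(\Delta)=\Ip o{Z\Delta}$ with $\|o\|\le1$,
\begin{equation}\label{mom}
 \cL[\ell^2]>0,\qquad |\cL[\phi\ell^2]|\le3N\cL[\ell^2],\qquad
 \cL[\phi X]=2\cL[\phi t].
\end{equation}
Then $\cL[Q]\ge0$.
\end{lemma}

\begin{proof}
Assume that $\cL[Q]<0$. Scale $\cL$ so that $\cL[t^2]=1$. By simultaneous
diagonalization, choose linear coordinates in which
\[
 \cL[\Delta\Delta^\top]=I,\qquad
 \|Z\Delta\|^2=\sum_j\sigma_j^2\Delta_j^2,\qquad
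 0\le\sigma_1\le\dots\le\sigma_r .
\]
We identify forms with their vectors and matrices. Then $\|t\|=1$ and
$\tr Q<0$.

By \eqref{hyp}, $Q$ is positive semidefinite on $t^\perp$. Hence $Q(t)<0$, and
we scale $Q$ so that $Q(t)=-1$. The restriction of $Q$ to $t^\perp$ now has
trace less than one, so $Q(u)\le\|u\|^2$ for $u\perp t$. Put $v:=-Qt$. Writing
$\Delta=u+\Ip t\Delta t$ with $u\perp t$, we obtain
\begin{equation}\label{Qbound}
 Q(\Delta)\le\|\Delta\|^2-2\Ip t\Delta\Ip v\Delta,\qquad \Ip vt=1 .
\end{equation}

\emph{Step 1: truncation of $t$.}
Let $k$ be the largest index with $\max\{t_k^2,|v_kt_k|\}\ge1/(8r)$. It exists
because $\|t\|=1$. Put
\[
 \bar t:=(t_1,\dots,t_k,0,\dots,0)^\top,\qquad
 a:=\bar t/\|\bar t\|^2,\qquad \Theta:=\|Z\bar t\| .
\]
The discarded coordinates change $\|t\|^2$ and $\Ip vt$ by at most $1/8$.
Therefore
\[
 \Ip ta=1,\qquad \|a\|^2\le\tfrac87,\qquad \tfrac78\le\Ip va\le\tfrac97 .
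\]
By \eqref{Qbound}, $Q(a)<0$, and then \eqref{hyp} gives
\begin{equation}\label{Xa}
 1\le X(a)\le5\Theta/R .
\end{equation}
In particular, $\Theta>0$ and $\sigma_k>0$. Define
\[
 \pi_i:=\frac{\sigma_k}{\max\{\sigma_i,\sigma_k\}},\qquad
 \Phi:=\max_i\pi_iX_{ii}.
\]
We bound $\Theta$ by $\Phi$, and then $\Phi$ by $\Theta$.

\emph{Step 2: third moments.}
Each $\sigma_j\Delta_j$ is an admissible $\phi$ in \eqref{mom}. Thus the
symmetric matrix $\cL[\sigma_j\Delta_j\Delta\Delta^\top]$ has spectral norm at
most $3N$, so its entries are at most $3N$ in absolute value. For $j\le k$ and
$i'\le i$, it follows that
\[
 |\cL[\sigma_j\Delta_j\Delta_i\Delta_{i'}]|\le3N\pi_i
 \le3N\sqrt{\pi_i\pi_{i'}} .
\]
The first inequality is immediate if $\sigma_i\le\sigma_k$. Otherwise, write
the monomial as $(\sigma_j/\sigma_i)\,\sigma_i\Delta_i\Delta_j\Delta_{i'}$.
Since $|X_{ii'}|\le\sqrt{X_{ii}X_{i'i'}}$, the last identity in \eqref{mom}
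yields
\[
 2\sigma_j|t_j|=|\cL[\sigma_j\Delta_jX]|\le3Nr^2\Phi\qquad(j\le k).
\]
Consequently,
\begin{equation}\label{ThetaPhi}
 \Theta\le\tfrac32Nr^{5/2}\Phi .
\end{equation}

\emph{Step 3: further points at which $Q$ is negative.}
Let $u_i:=e_i-t_ia$, so that $u_i\perp t$ and $\|u_i\|\le2.07$. Put
\[
 \vartheta:=|\Ip v{u_k}|,\qquad \tau:=(2+\vartheta)/100\ge0.02 .
\]
Both $|t_k|$ and $|v_k|$ are at most $2+\vartheta$. The choice of $k$
therefore gives
\begin{equation}\label{tau}
 1/\tau\le800\,r|t_k| .
\end{equation}
Fix $i$, and choose signs $\varsigma_j$ with $\varsigma_j\Ip v{u_j}\ge0$. Let
$u$ be either $\tau\varsigma_ku_k$ or
$\tau(\varsigma_ku_k+\varsigma_iu_i)$. In both cases,
\[
 \Ip t{a+u}=1,\qquad \Ip vu\ge\tau\vartheta,\qquad \|u\|\le4.14\,\tau .
\]
Moreover,
\[
 \|a+u\|^2\le\tfrac54\|a\|^2+5\|u\|^2\le\tfrac{10}7+100\tau^2
 \le\tfrac{10}7+0.04+2\tau\vartheta .
\]
Hence \eqref{Qbound} gives $Q(a+u)\le\frac{10}7+0.04-\frac74<0$.

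The vector $a+u$ has norm at most $60\tau$ and is supported on
$\{1,\dots,k\}\cup\{i\}$. Thus $\|Z(a+u)\|\le60\tau\sigma_k/\pi_i$, and
\eqref{hyp} gives $X(a+u)\le240\tau\sigma_k/(R\pi_i)$. The two choices of $u$
differ by $\pm\tau u_i$, and $X$ is positive semidefinite. Using \eqref{tau}
and $\sigma_k|t_k|\le\Theta$, we obtain
\[
 \pi_iX(u_i)\le\frac{960\,\sigma_k}{R\tau}\le\frac{768000\,r\Theta}R .
\]
Since $X_{ii}\le2X(u_i)+2X(a)$, this and \eqref{Xa} imply
$\Phi\le2\cdot10^6r\Theta/R$. Together with \eqref{ThetaPhi}, we get
$\Theta\le3\cdot10^6Nr^{7/2}\Theta/R<\Theta$, a contradiction.
\end{proof}

For an affine map $\zeta\colon\cA\to\Re^N$, let $\cK(\zeta)$ be the convex
cone of polynomials
\begin{equation}\label{cert}
 \sum_{i=1}^N\Big\{(1+\zeta_i)(p_i^++\lambda_i^+g)
 +(1-\zeta_i)(p_i^-+\lambda_i^-g)\Big\},
\end{equation}
where $\lambda_i^\pm\ge0$ and the quadratics $p_i^\pm$ are nonnegative on
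$\cA$. Membership in $\cK(\zeta)$ is described by $2N$ semidefinite blocks of
order $D+1$ and linear constraints. Every member is nonnegative on
$\{g\ge0,\ \|\zeta\|_\infty\le1\}$. Cubic certificates of this kind go back to
Parrilo \cite{Par}. The next lemma shows that one exists as soon as positivity
extends to a fixed dilation of the linear constraints. The ellipsoid is not
dilated, and the margin $\eta$ may be arbitrarily small.

\begin{lemma}\label{lem:S}
Suppose that some point of $\cA$ satisfies $g>0$ and $\|\zeta\|_\infty<1$. Let
$p$ be a quadratic such that, for some $\eta>0$,
\[
 p(w)\ge\eta(1+\|w\|^2)\quad\text{on}\quad
 \mathcal O:=\{w\in\cA\mid g(w)\ge0,\ \|\zeta(w)\|\le R\}.
\]
Then $p\in\cK(\zeta)$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the cone generated by $g$ and the quadratics that are
nonnegative on $\cA$. Then $\mathcal N\subseteq\cK(\zeta)$, and $\cK(\zeta)$
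is a linear image of $\mathcal N^{2N}$. The polynomial $1+\|w\|^2$ is the
image of an interior point, so it lies in the relative interior of
$\cK(\zeta)$. It therefore suffices to show that
$p_0:=p-\frac\eta2(1+\|w\|^2)$ lies in the closure of $\cK(\zeta)$.

Otherwise, some linear functional $\cL$ on the polynomials of degree at most
three is nonnegative on $\cK(\zeta)$ and has $\cL[p_0]<0$. Add to $\cL$ a
small multiple of the integral over a ball contained in
$\{g>0,\ \|\zeta\|_\infty<1\}$. We may then also assume that $\cL[g]>0$ and
that $\cL[\ell^2]>0$ for every nonzero affine function $\ell$.

\emph{Step 1: creating a zero.}
The identity
$2(1-\zeta_i^2)=(1+\zeta_i)(1-\zeta_i)^2+(1-\zeta_i)(1+\zeta_i)^2$
shows that $\chi:=2N-\|\zeta\|^2$ belongs to $\cK(\zeta)$. The set
$\{g\ge0,\ \chi>0\}$ is nonempty and contained in $\mathcal O$. On this set,
$p_0\ge\frac\eta2(1+\|w\|^2)$ and $\chi\le2N$. Hence $p_0/\chi$ attains its
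minimum $\theta>0$ there, at a point $w^*$. The quadratic
$p_1:=p_0-\theta\chi$ satisfies
\[
 p_1\ge0\ \text{on }\mathcal O,\qquad p_1(w^*)=0,\qquad
 \|\zeta(w^*)\|<\sqrt{2N},\qquad \cL[p_1]<0 .
\]
If $g(w^*)>0$, then $w^*$ is an unconstrained local minimizer of $p_1$. In
that case $p_1\ge0$ on $\cA$, which contradicts $\cL[p_1]<0$. This settles the
case $g\equiv1$, and we may assume that $g(w^*)=0$.

\emph{Step 2: passing to a sphere.}
Write $w=w^*+\Delta'$. Expanding the square in $g$ gives
$g=2t(\Delta')-X'(\Delta')$, with a linear form $t$ and a quadratic form
$X'\ge t^2$. Since $g$ is positive somewhere, $t\ne0$. The
Karush--Kuhn--Tucker condition at $w^*$ therefore gives
$p_1=\lambda g+Q'(\Delta')$, with $\lambda\ge0$ and a quadratic form $Q'$.
Introduce one more variable $\delta$, and set
\[
 \Delta:=(\Delta',\delta),\quad X:=X'+\delta^2,\quad
 Q:=Q'+\lambda\delta^2,\quad Z\Delta:=\zeta(w)-\zeta(w^*).
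\]
On the surface $2t=X$, we have $g=\delta^2\ge0$ and $Q=p_1$. Hence $Q\ge0$ at
every point of this surface with $\|Z\Delta\|\le R/2$.

We verify \eqref{hyp}. Let $Q(\Delta)<0$.
\begin{itemize}
\item If $t(\Delta)\ne0$, then $(2t(\Delta)/X(\Delta))\Delta$ lies on the
surface and $Q$ is negative there. Its image under $Z$ thus has norm greater
than $R/2$, which gives the inequality in \eqref{hyp}.
\item If $t(\Delta)=0<X(\Delta)$, a small perturbation with $t\ne0$ violates
the inequality just proved.
\item If $X(\Delta)=0$, then small multiples of $\Delta$ lie on the surface,
which is again impossible.
\end{itemize}

\emph{Step 3: extending the functional.}
Let $\cL$ vanish on the monomials that are odd in $\delta$, and put
$\cL[\delta^2\ell]:=\cL[g\ell]$ for affine $\ell(w)$. Then
$\cL[Q]=\cL[p_1]<0$, and the first and third conditions of \eqref{mom} hold.
For affine $\ell(w)$ and $\nu\in\Re$,
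\[
 \cL[(1\pm\zeta_i)(\ell+\nu\delta)^2]
 =\cL[(1\pm\zeta_i)(\ell^2+\nu^2g)]\ge0 .
\]
If $\phi=\Ip o{\zeta(w)-\zeta(w^*)}$ with $\|o\|\le1$, then $3N\pm\phi$ is a
nonnegative combination of the functions $1\pm\zeta_i$, because
$\sqrt N+\sqrt{2N}\le3N$. This gives the second condition of \eqref{mom}.
Lemma~\ref{lem:forms} with $r=D+1$ now yields $\cL[Q]\ge0$, a contradiction.
\end{proof}

\subsection{Reformulation of SIP with polylogarithmically many blocks}

Fix $\eps\in(0,1/2]$, and put
\[
 \rho:=1+2/R,\qquad K:=\lceil R\ln(2/\eps)\rceil ,
\]
so that $\rho^K\ge2/\eps$. Let $\mathcal J$ be the set of
$j\in\{-K,\dots,K-1\}^N$ for which the cell
\[
 \{w\in\cA\mid g(w)>0,\ \rho^{j_i}<s_i(w)<\rho^{j_i+1},\ i=1,\dots,N\}
\]
is nonempty. With
\[
 \zeta^j_i(w):=R\big(\rho^{-j_i}s_i(w)-1\big)-1,
\]
this cell is $\{g>0,\ \|\zeta^j\|_\infty<1\}$.

The cells do not reach the hyperplanes $s_i=0$ or the region where some $s_i$
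is very large. We compensate for both by a projective map close to the
identity. Let $\bar s:=1+\sum_is_i$, and for $\nu\in\Re$ define
\[
 (T_\nu p)(w):=(1+\nu\bar s(w))^2\,
 p\Big(\frac{w+\nu\bar s(w)w^0}{1+\nu\bar s(w)}\Big).
\]
After the denominators are cleared, $T_\nu$ is a linear operator on the
quadratics on $\cA$, and it depends polynomially on $\nu$. Moreover, $T_0$ is
the identity and $T_\nu T_{\nu'}=T_{\nu+\nu'+(N+1)\nu\nu'}$. We define
\[
 \cQ_\eps:=\{T_\eps p\mid p\text{ is a quadratic and }
 p\in\cK(\zeta^j)\text{ for all }j\in\mathcal J\}.
\]

\begin{proposition}\label{prop:cone}
There is a constant $\kappa>0$, independent of $\eps$, such that the following
statements hold.
\begin{itemize}
\item[(i)] The cone $\cQ_\eps$ is described by linear constraints and at most
$2N(4NK)^d$ semidefinite blocks of order $D+1$.
\item[(ii)] Every $h\in\cQ_\eps$ is nonnegative on $\Xi\times S$.
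\item[(iii)] If a quadratic $h$ satisfies
$h(w)\ge\kappa\eps\|h\|(1+\|w\|^2)$ on $\Xi\times S$, then $h\in\cQ_\eps$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Different cells lie in different regions of the arrangement of the
$N(2K+1)$ hyperplanes $s_i=\rho^k$, $|k|\le K$. Their normals span a space of
dimension $d$. Hence $|\mathcal J|\le(N(2K+1)+1)^d\le(4NK)^d$.

(ii) Let $h=T_\eps p$ as in the definition. The convex set
\[
 \mathcal Z:=\{w\in\cA\mid g(w)\ge0,\ \rho^{-K}\le s_i(w)\le\rho^K\ \forall i\}
\]
has the strictly feasible point $w^0$. The union of the cells is therefore
dense in $\mathcal Z$, and so $p\ge0$ on $\mathcal Z$. For $w\in\Xi\times S$,
the point $w':=(w+\eps\bar s(w)w^0)/(1+\eps\bar s(w))$ lies on the segment
from $w$ to $w^0$, so $g(w')\ge0$. Since $\bar s(w)\ge\max\{1,s_i(w)\}$,
\[
 \frac\eps{1+\eps}\le
 s_i(w')=\frac{s_i(w)+\eps\bar s(w)}{1+\eps\bar s(w)}
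 \le\frac{1+\eps}\eps .
\]
Thus $w'\in\mathcal Z$, and $h(w)\ge0$.

(iii) Choose $\kappa$ so that $\|T_\nu h-h\|\le\frac12\kappa|\nu|\,\|h\|$ for
all $h$ and all $|\nu|\le1$. The inverse of $T_\eps$ is $T_{-\eps'}$, where
$\eps':=\eps/(1+(N+1)\eps)$. We may assume that $h\ne0$. Then
$p:=T_{-\eps'}h$ is at least $\frac12\kappa\eps\|h\|(1+\|w\|^2)$ on
$\Xi\times S$. Since $s_i=\rho^{j_i}(1+(1+\zeta_i^j)/R)$, the set
$\{g\ge0,\ \|\zeta^j\|\le R\}$ is contained in $\Xi\times S$.
Lemma~\ref{lem:S} gives $p\in\cK(\zeta^j)$ for every $j\in\mathcal J$.
\end{proof}

Our reformulation is
\[
 \mathrm{(NSDP_\eps)}\qquad \min\ J(\psi)\quad\text{s.t.}\quad
 x\in S,\quad Y\in\mathbb S^m_+,\quad h_{x,\psi}\in\cQ_\eps .
\]
Let $V_\eps(x)$ be its optimal value for fixed $x$, and put
\[
 \Lambda(x):=1+\|x\|^2+\|c_0(x)\|^2+\|C(x)\|^2 .
\]
We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as1} and~\ref{as2} hold. There is a constant
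$c$, independent of $F$, $x$ and $\eps$, with the following properties for
every $\eps\in(0,1/2]$.
\begin{itemize}
\item[(i)] The constraint $h_{x,\psi}\in\cQ_\eps$ uses at most
$2N\big(4N\lceil R\ln(2/\eps)\rceil\big)^d$ semidefinite blocks, each of order
$m+\dim S+1$.
\item[(ii)] $V(x)\le V_\eps(x)$ for every $x\in S$.
\item[(iii)] $V_\eps(x)\le V(x)+c\,\eps\Lambda(x)^2$ for every $x\in S$ with
$c\,\eps\Lambda(x)\le1$.
\end{itemize}
\end{theorem}

\begin{proof}
Statements (i) and (ii) follow from Proposition~\ref{prop:cone}(i) and (ii).
To prove (iii), fix $x\in S$ and write $\Lambda=\Lambda(x)$. The constants
$c_1,c_2$ below are independent of $F$, $x$ and $\eps$. Consider the convex
quadratic
\[
 \bar\psi(\xi):=\alpha\|F(x,\xi)\|^2
 +\frac1{8\alpha}\big(1+\|\xi\|^2+2\|x\|^2\big).
\]
We have $\Ip F{x-z}\le\alpha\|F\|^2+\frac1{4\alpha}\|x-z\|^2$ and
$\|x-z\|^2\ge\frac12\|z\|^2-\|x\|^2$. Hence
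\[
 h_{x,\bar\psi}(w)\ge\frac{1+\|w\|^2}{8\alpha},\qquad
 V(x)\le J(\bar\psi)\le c_1\Lambda .
\]

Let $\eta\in(0,1]$, and let $(x,\psi)$ be feasible for (SIP) with
$J(\psi)\le V(x)+\eta$. The uniform distribution $P_0$ on a sufficiently small
ball around $\mu_0$ belongs to $\mathscr P$. Since $\psi\ge0$ on $\Xi$, we
have $\mathbb E_{P_0}|\psi|\le J(\psi)$. The left-hand side is a norm on the
quadratics in $\xi$, so the coefficients of $\psi$ are bounded by a constant
times $\Lambda$. It follows that
\[
 \|h_{x,\psi}\|\le c_2\Lambda,\qquad \|h_{x,\bar\psi}\|\le c_2\Lambda .
\]

Put $\delta:=8\alpha\kappa c_2\eps\Lambda$ and
$c:=8\alpha\kappa c_2\max\{1,c_1\}$. If $c\eps\Lambda\le1$, then
$\delta\le1$. The quadratic $\psi':=(1-\delta)\psi+\delta\bar\psi$ is convex,
and on $\Xi\times S$,
\[
 h_{x,\psi'}\ge\frac\delta{8\alpha}(1+\|w\|^2)
 \ge\kappa\eps\|h_{x,\psi'}\|(1+\|w\|^2).
\]
By Proposition~\ref{prop:cone}(iii), $(x,\psi')$ is feasible for
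$\mathrm{(NSDP_\eps)}$. Since $J$ is convex and $J(\psi)\ge0$,
\[
 V_\eps(x)\le J(\psi)+\delta J(\bar\psi)\le V(x)+\eta+c\eps\Lambda^2 .
\]
Letting $\eta\to0$ proves (iii).
\end{proof}

The following supports are covered.

\begin{example}[Whole space or one ellipsoid]
Here $d=\dim S$ and $N\le n$. For $\Xi=\Re^m$, there are at most
$2n(4n\lceil2n\ln(2/\eps)\rceil)^{\dim S}$ blocks, whatever the value of $m$.
For an ellipsoid and fixed $\dim S$, the number of blocks is polynomial in
$m$, $n$ and $\ln(1/\eps)$.
\end{example}

\begin{example}[Box set]
Here $g\equiv1$, $N\le n+2m$ and $d=\dim S+m$.
\end{example}

\begin{example}[Ellipsoids of a common shape]
Let $\Xi=\{\xi\mid\tilde g_i(\xi)\le0,\ i=1,\dots,p\}$ contain $\mu_0$ in its
interior, where the $\tilde g_i$ have the same positive definite quadratic
part. Split $\Xi$ according to which $\tilde g_i$ is largest. Each piece is an
ellipsoid cut by at most $p-1$ linear inequalities, and the pieces with
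nonempty interior cover $\Xi$. Apply Proposition~\ref{prop:cone} to each of
these pieces, with its own point $w^0$, and intersect the resulting cones. The
proof of Theorem~\ref{thm:main} is unchanged, and the exponent is at most
$\dim S+p-1$.
\end{example}

\subsection{Convexity of the reformulation}

\begin{assumption}\label{as3}
The mapping is $F(x,\xi)=M(\xi)x+q(\xi)$, where $M$ and $q$ are affine. There
is $\beta_0>0$ with $\alpha\ge1/(2\beta_0)$ such that
\begin{equation}\label{mono}
 v^\top M(\xi)v\ge\beta_0\|v\|^2\quad\forall v\in\Re^n
\end{equation}
holds at every point $\xi$ that is the mean of some $P\in\mathscr P$.
\end{assumption}

\begin{remark}
Theorem 2.16 of \cite{HYY} requires \eqref{mono} at every $\xi\in\Xi$. For
$\Xi=\Re^m$, this forces the symmetric part of $M(\xi)$ to be deterministic.
Assumption~\ref{as3} allows it to be random. For $\gamma_1=0$, it involves
only $M(\mu_0)$.
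\end{remark}

We replace $xx^\top$ in $h_{x,\psi}$ by a symmetric matrix $W$:
\[
 h_{x,W,\psi}(\xi,z):=\psi(\xi)-\Ip{M(\xi)-\tfrac1{2\alpha}I}{W}-q(\xi)^\top x
 +\Ip{F(x,\xi)-\tfrac1\alpha x}z+\tfrac1{2\alpha}\|z\|^2 .
\]
The coefficients of this quadratic are affine in $(x,W,\psi)$. Once the norm
in $J$ is written as a second-order cone constraint, the following problem is
therefore a linear SDP:
\[
 \begin{array}{rl}
 \mathrm{(SDP_\eps)}\qquad\min&J(\psi)\\[2pt]
 \text{s.t.}&x\in S,\quad Y\in\mathbb S^m_+,\quad
 \begin{bmatrix}1&x^\top\\x&W\end{bmatrix}\succeq O,\quad
 h_{x,W,\psi}\in\cQ_\eps .
 \end{array}
\]

\begin{theorem}\label{thm:convex}
Suppose that Assumptions~\ref{as1}--\ref{as3} hold. Then $V$ is convex and has
a minimizer $x^*$ on $S$. Every feasible point of $\mathrm{(SDP_\eps)}$
satisfies
\begin{equation}\label{sol}
 V(x^*)+\Big(\beta_0-\frac1{2\alpha}\Big)\|x-x^*\|^2\le V(x)\le J(\psi).
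\end{equation}
If $c\,\eps\Lambda(x^*)\le1$, the optimal value of $\mathrm{(SDP_\eps)}$ lies
between $V(x^*)$ and $V(x^*)+c\,\eps\Lambda(x^*)^2$.
\end{theorem}

\begin{proof}
For $P\in\mathscr P$ with mean $\bar\xi$, we have
\begin{align*}
 \EP[f_\alpha(x,\xi)]={}&x^\top\big(M(\bar\xi)-\tfrac1{2\alpha}I\big)x
 +q(\bar\xi)^\top x\\
 &+\EP\Big[\max_{z\in S}\big\{\Ip{\tfrac1\alpha x-F(x,\xi)}z
 -\tfrac1{2\alpha}\|z\|^2\big\}\Big].
\end{align*}
The last term is finite and convex in $x$. Hence $V$ is lower semicontinuous,
and $V-(\beta_0-\frac1{2\alpha})\|\cdot\|^2$ is convex. Taking $z=(x+z^0)/2$
in the definition of $f_\alpha$ gives, for $x\in S$,
\[
 V(x)\ge f_\alpha(x,\mu_0)\ge\frac{\beta_0}4\|x-z^0\|^2
 -\frac12\|F(z^0,\mu_0)\|\,\|x-z^0\| .
\]
Thus a minimizer exists, and the first inequality in \eqref{sol} follows from
the convexity just shown.

Let $(x,W,\psi)$ be feasible. By Proposition~\ref{prop:cone}(ii),
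\begin{equation}\label{lift}
 \psi(\xi)\ge f_\alpha(x,\xi)
 +\Ip{M(\xi)-\tfrac1{2\alpha}I}{W-xx^\top}\quad\forall\xi\in\Xi .
\end{equation}
The last term is affine in $\xi$, and $W-xx^\top\succeq O$. By
Assumption~\ref{as3}, its expectation under each $P\in\mathscr P$ is
nonnegative. Therefore $V(x)\le J(\psi)$. Finally, every feasible point of
$\mathrm{(NSDP_\eps)}$ is feasible for $\mathrm{(SDP_\eps)}$ with
$W=xx^\top$. Theorem~\ref{thm:main}(iii) at $x^*$ gives the upper bound on the
optimal value.
\end{proof}

\subsection{Existence of an exact reformulation}

We next ask whether the error is avoidable. A symmetric matrix $H$ is
\emph{copositive} if $\beta^\top H\beta\ge0$ for all $\beta\ge0$. We use two
known results.

\begin{lemma}[Diananda \cite{Dia}]\label{lem:dia}
A copositive matrix of order at most four is the sum of a positive
semidefinite matrix and an entrywise nonnegative matrix.
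\end{lemma}

\begin{lemma}[Bodirsky, Kummer and Thom \cite{BKT}]\label{lem:bkt}
The cone of copositive matrices of order five is not semidefinite
representable.
\end{lemma}

Part (i) below adapts the triangulation argument of \cite{AB}. Part (ii) uses
semidefinite factorizations \cite{GPT}, rescaled in the manner of \cite{BDP}.

\begin{theorem}\label{thm:exact}
Suppose that Assumptions~\ref{as1} and~\ref{as2} hold.
\begin{itemize}
\item[(i)] Let $\Xi=\Re^m$ and $\dim S\le3$, and let Assumption~\ref{as3}
hold. Then there is an explicit linear SDP whose optimal value for each fixed
$x\in S$ is $V(x)$. If \eqref{mono} holds on $\Xi$, then the feasible set of
{\rm(SIP)} is semidefinite representable.
\item[(ii)] Let $\dim S\ge4$ and $m\ge4$. Then there is an affine $q$ such
that, for $F(x,\xi)=x/\alpha+q(\xi)$, the feasible set of {\rm(SIP)} is not
semidefinite representable. This mapping satisfies \eqref{mono} everywhere,
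with $\beta_0=1/\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The closed cone generated by $\{1\}\times S$ is polyhedral and has
dimension at most four. By Carath\'eodory's theorem, it is a finite union of
cones with four generators each, repetitions being allowed. Homogenize a
quadratic $h$ and substitute these generators. Then $h\ge0$ on
$\Re^m\times S$ if and only if finitely many forms
\[
 \xi^\top H_{11}\xi+2\xi^\top H_{12}\beta+\beta^\top H_{22}\beta,
\]
which depend linearly on $h$, are nonnegative on $\Re^m\times\Re^4_+$.

For such a form, $H_{11}\succeq O$, the columns of $H_{12}$ lie in the range
of $H_{11}$, and $H_{22}-H_{12}^\top H_{11}^{\dagger}H_{12}$ is copositive. By
Lemma~\ref{lem:dia}, the form becomes positive semidefinite when a suitable
entrywise nonnegative matrix is subtracted from $H_{22}$. The converse is
clear. Thus the cone of all quadratics that are nonnegative on
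$\Re^m\times S$ is semidefinite representable.

Use this cone in place of $\cQ_\eps$ in $\mathrm{(SDP_\eps)}$. Inequality
\eqref{lift} and the choice $W=xx^\top$ show that the value for fixed $x$ is
$V(x)$. If \eqref{mono} holds on $\Xi$, the last term in \eqref{lift} is
nonnegative pointwise. The projection onto $(x,\psi)$ is then the feasible set
of (SIP).

(ii) Since $S$ contains no line, it has faces
$S_0\subset S_1\subset\dots\subset S_4$ with $\dim S_j=j$. Choose $v_j$ in the
relative interior of $S_j$, and put
\[
 a(u):=v_0+\sum_{j=1}^4u_j(v_j-v_0),\qquad
 \Omega:=\{u\in\Re^4\mid a(u)\in S\}=\{u\mid a(u)\ge0\}.
\]
The set $\Omega$ contains all small $u\ge0$. For each $j$, some affine
function is nonnegative on $S$ and vanishes there exactly on $S_{j-1}$.
Evaluating it at $a(u)$ gives a constant $c_3$ with
\begin{equation}\label{flag}
 u_j\ge-c_3\sum_{i>j}|u_i|\qquad(u\in\Omega,\ j=1,\dots,4).
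\end{equation}

Let $u=u(\xi)$ consist of the first four coordinates of $\xi-\mu_0$, and
define $F(x,\xi):=(x-a(u))/\alpha$. Completing the square gives
\[
 2\alpha f_\alpha(v_0,\xi)=\|v_0-a(u)\|^2-\dist(a(u),S)^2 .
\]
Let $\mathcal D$ be the set of quadratics $p$ on $\Re^4$ for which $x=v_0$ and
$\psi=(\|v_0-a(u)\|^2+p(u))/(2\alpha)$ are feasible for (SIP). It has two
properties.
\begin{itemize}
\item[(a)] All $p\in\mathcal D$ are nonnegative on a fixed neighborhood $U$ of
$0$ in $\Re^4_+$.
\item[(b)] If $p\ge\eta(1+\|u\|^2)$ on $\Omega$ for some $\eta>0$, then a
positive multiple of $p$ lies in $\mathcal D$.
\end{itemize}
Property (a) holds because $\mu_0$ is an interior point of $\Xi$. For (b), let
$u'$ be the projection of $u$ onto $\Omega$. With constants depending on $p$,
\[
 p(u)\ge\eta(1+\|u'\|^2)-c_4(1+\|u'\|)\|u-u'\|-c_4\|u-u'\|^2
 \ge-c_5\|u-u'\|^2 .
\]
By Hoffman's error bound \cite{Hof}, $\|u-u'\|$ is at most a constant times
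$\|\min\{a(u),0\}\|$, which is at most $\dist(a(u),S)$. Moreover,
$\|v_0-a(u)\|^2$ is positive definite in $u$. A small multiple of $p$
therefore makes $\psi$ convex and feasible, which proves (b).

Suppose that the feasible set of (SIP) is semidefinite representable. Then so
is $\mathcal D$. Write $\mathcal D$ as the image of
$\mathcal H\cap\mathbb S^r_+$ under an affine map $B\mapsto p_B$, where
$\mathcal H$ is an affine subspace. Pass to the smallest face of
$\mathbb S^r_+$ containing this intersection, and add one diagonal entry. We
may then assume that $\mathcal H$ contains a positive definite matrix and that
$B_{11}=1$ on $\mathcal H$. By (a) and strong semidefinite duality, for each
$u\in U$ there is $\Gamma(u)\in\mathbb S^r_+$ with
\begin{equation}\label{fac}
 p_B(u)=\Ip{\Gamma(u)}B\quad\forall B\in\mathcal H .
\end{equation}

Take finitely many unit vectors $\beta=(\beta_0,\dots,\beta_4)\ge0$ with
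$\beta_0>0$, and finitely many strictly copositive matrices $H$ of order five
and spectral norm at most one. For $\delta\in(0,1)$, put
\[
 \hat u:=(1,u_1/\delta,\dots,u_4/\delta^4)^\top,\qquad
 p^H(u):=\hat u^\top H\hat u .
\]
For $u\in\Omega$, inequality \eqref{flag} shows that every component of
$\hat u$ is at least $-2c_3\delta\|\hat u\|$. For small $\delta$, each $p^H$
therefore satisfies the hypothesis of (b). Also, the points
$u=(\delta^j\beta_j/\beta_0)_{j=1}^4$ lie in $U$, and they have
$\hat u=\beta/\beta_0$. After multiplication by positive scalars, \eqref{fac}
gives matrices $\Gamma_\beta,B_H\in\mathbb S^r_+$ with
\begin{equation}\label{fac2}
 \beta^\top H\beta=\Ip{\Gamma_\beta}{B_H}
\end{equation}
for all the chosen $\beta$ and $H$.

These matrices can be taken uniformly bounded. Compress all of them to the
range of $\sum_\beta\Gamma_\beta$. By a congruence, and the dual congruence on
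the $B_H$, arrange that $I$ maximizes the determinant over the convex hull of
the $\Gamma_\beta$. The first-order optimality condition gives
$\tr\Gamma_\beta\le r$, and \eqref{fac2} gives $\tr B_H\le1$. Pad the matrices
with zeros to restore the order $r$.

By Tychonoff's theorem, \eqref{fac2} can now be satisfied, with these bounds,
for all such $\beta$ and $H$ simultaneously. Taking limits of the $B_H$ and
scaling extends it to all copositive $H$. Hence the copositive cone equals
\[
 \{H\mid\exists B\in\mathbb S^r_+\text{ such that }
 \beta^\top H\beta=\Ip{\Gamma_\beta}B\text{ for all }\beta\}.
\]
The equations define a linear subspace of pairs $(H,B)$, so this set is
semidefinite representable. This contradicts Lemma~\ref{lem:bkt}.
\end{proof}

\section{Comparison to the existing NSDP model}\label{sec:comp}

This section compares the two reformulations analytically. Let $\Xi$ be
described by quadratic inequalities $\tilde g_i\le0$, and let
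\[
 \omega_\alpha(x,\lambda,\mu;\xi):=\frac\alpha2\|F(x,\xi)+A^\top\lambda-\mu\|^2
 +\Ip{b-Ax}\lambda+\Ip\mu x .
\]
By \cite[Lemma 2.6]{HYY}, the model (NSDP) of that paper minimizes $J(\psi)$
over $x\in S$, convex $\psi$, and multipliers $\lambda$, $\mu\ge0$ and
$\nu\ge0$, subject to
\begin{equation}\label{old}
 \psi(\xi)-\omega_\alpha(x,\lambda,\mu;\xi)+\sum_i\nu_i\tilde g_i(\xi)\ge0
 \quad\forall\xi\in\Re^m .
\end{equation}
For $\Xi=\Re^m$, the sum is absent. For each fixed $\xi$, quadratic
programming duality gives
$f_\alpha(x,\xi)=\min_{\lambda,\,\mu\ge0}\omega_\alpha(x,\lambda,\mu;\xi)$.

\begin{example}[Two-person game]\label{ex:game}
Let $m=1$, $\mu_0=\gamma_1=0$, $\Sigma_0=\gamma_2=1$ and $\alpha=1/2$. Let
$\Xi$ be $\Re$ or the ellipsoid $[-1,1]$. For $L\ge32$, put $L':=L^2/8-1$ and
\begin{gather*}
 S:=\{x\in\Re^4_+\mid x_1+x_2=1,\ x_3+x_4=1\},\\
 F(x,\xi):=x+\big(L\xi x_3,\ -L\xi x_3,\ -L\xi(x_1-x_2),\ L'\big)^\top .
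\end{gather*}
The matrix $M(\xi)-I$ is skew-symmetric, so \eqref{mono} holds everywhere with
$\beta_0=1$. The assumptions of \cite{HYY}, including the convexity condition,
are satisfied.
\end{example}

\begin{proposition}\label{prop:gap}
In Example~\ref{ex:game}, $\min_SV\le L$. Problem {\rm(NSDP)} has an optimal
solution, and each of its optimal solutions satisfies $V(x)\ge L^2/16-1$.
\end{proposition}

\begin{proof}
Since $\alpha=1/2$,
\[
 f_\alpha(x,\xi)=\max_{z\in S}\{\Ip z{x-z}+\Ip{F(x,\xi)-x}{x-z}\}.
\]
Take $x^0=(\frac12,\frac12,1,0)$, and write
$z=(\frac12+\theta,\frac12-\theta,1-\theta',\theta')$ with
$|\theta|\le\frac12$ and $0\le\theta'\le1$. The expression in braces is
\[
 -2\theta^2-2L\xi\theta-2\theta'^2-(L'-1)\theta'\le L|\xi| .
\]
Hence $V(x^0)\le L$. For arbitrary $x\in S$, the choice $z=(x_1,x_2,1,0)$
gives
\begin{equation}\label{low}
 V(x)\ge f_\alpha(x,0)\ge(L'-1)x_4 .
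\end{equation}

Averaging \eqref{old} over $\xi=\pm1$ shows that every feasible point of
(NSDP) satisfies
\[
 J(\psi)\ge f_\alpha(x,0)+\tfrac14\|C(x)\|^2\ge\tfrac12L^2x_3^2 .
\]
The first inequality is an equality when $(\lambda,\mu)$ is optimal at
$\xi=0$, $\psi=\omega_\alpha$ and $\nu=0$. As $S$ is compact, (NSDP) has an
optimal solution. At $x^1=(\frac12,\frac12,0,1)$, we have $C(x^1)=0$ and
$f_\alpha(x^1,0)\le\|x^1\|^2/4+L'\le L^2/8$. Every optimal solution therefore
has $x_3\le1/2$, and \eqref{low} gives $V(x)\ge L^2/16-1$.
\end{proof}

Thus Corollary 2.10 and Theorem 2.13 of \cite{HYY} fail, both for optimal
values and for solutions, by a factor that tends to infinity with $L$.
Theorem~\ref{thm:convex} applies to this example for both supports. For
$\Xi=\Re$, Theorem~\ref{thm:exact}(i) reformulates it exactly.

\begin{remark}
With one more block, our models are at least as tight as (NSDP) for every
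$\eps$. Add to $\cQ_\eps$ the cone of quadratics
$p+\Ip\mu z-\sum_i\nu_i\tilde g_i$, where $p\ge0$ on $\cA$, $\mu\ge0$ and
$\nu\ge0$. Proposition~\ref{prop:cone}(ii) and (iii) remain true. Completing
the square in $z$ gives $h_{x,\psi}-\Ip\mu z\ge\psi-\omega_\alpha$ on $\cA$.
Hence \eqref{old} implies that $h_{x,\psi}$ lies in the enlarged cone.
\end{remark}

\section{Concluding remarks}\label{sec:con}

We have constructed conservative reformulations of (DRERM) with error
$O(\eps)$ and $O(\log^d(1/\eps))$ semidefinite blocks of fixed order. For
affine mappings that are sufficiently strongly monotone at the admissible
means, they are linear SDPs. We have also shown that the existing NSDP has no
finite approximation ratio. For unrestricted support with $m\ge4$, exact
semidefinite descriptions are available in general precisely when
$\dim S\le3$.

These results concern the size of a reformulation, and we report no
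computational experiments. The value of $R$ for ellipsoids is too large for
direct use. The size is also exponential in $d$, and a polynomial dependence
is unlikely. Indeed, take $S=\Re^n_+$, $\Xi=\Re^n$,
$F(x,\xi)=(x-\xi)/\alpha$ and $Y\succ O$. Then $(0,\xi^\top Y\xi)$ is feasible
for (SIP) if and only if $I-(2\alpha Y)^{-1}$ is copositive, and testing
copositivity is co-NP-complete \cite{MK}.

Two questions remain open. We do not know the smallest possible exponent of
$\log(1/\eps)$. We also do not know whether polylogarithmic size can be
attained when $\Xi$ is an intersection of ellipsoids of different shapes.

\end{document}
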